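# THE EFFICIENCY OF A KNAPSACK ALGORITHM UNDER LIMITED INDEPENDENCE: A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For $n$ uniformly distributed items that are only $k$-wise independent, with $k\geqslant 2$ fixed, Lifschitz's knapsack algorithm is shown to examine typically $\exp(n^{k/(2k-1)+o(1)})$ vectors under the least favorable distribution. The same exponent $k/(2k-1)$ is obtained for the longest increasing subsequence of $k$-wise independent uniform variables, whose expected length is guaranteed to be $O(\sqrt n)$ if and only if $k$ is at least of order $\ln n$.

A probabilistic analysis of an algorithm usually assumes that all coefficients of the input are independent. Inputs produced from a short random seed often have a weaker property: any $k$ of their entries are independent. It is therefore of interest to know how much of such an analysis survives for a given $k$.

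Lifschitz [1] considered an algorithm for the knapsack problem which discards every solution that takes an item while omitting a lighter and more profitable one. For independent coefficients he proved that it examines $e^{(2+o(1))\sqrt n}$ vectors on the average. These vectors correspond to the increasing subsequences of a random permutation. The logarithm of their number is typically of order $\sqrt n$ [2], and the longest subsequence has length about $2\sqrt n$ [3], [4]. (A different algorithm has polynomial expected time on such inputs [5].)

In this paper we find how far the independence hypothesis can be weakened. Under $k$-wise independence the exponent $1/2$ must be replaced by $k/(2k-1)$, that is, by $2/3, 3/5, 4/7,\ldots$. Our upper and lower bounds agree up to a constant factor for $k=2$ and for every fixed odd $k\geqslant3$. For fixed even $k\geqslant4$ a factor $O(\ln^3 n)$ remains between them. Limited independence has been studied for hashing [6], random graphs [7] and percolation [8]. For increasing subsequences we know of no earlier result beyond the usual first moment argument, which bounds the expected maximal length by $O(n/k)$ when $k\leqslant\sqrt n$.

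Most of the work goes into the lower bound, which draws on three earlier ideas. Passing from independence $d$ to $2d+1$ by coupling many copies of one distribution is a device of Benjamini, Gurel-Gurevich and Peled [8, Lemma 22]. Repairing the marginals of a distribution by duality and hypercontractivity follows O'Donnell and Zhao [9]. We need a version with mixed norms of the kind used for $U$-statistics in [10], and we prove it below. Finally, our random paths are a variant of the unpredictable paths of [11], [12].

**1.** A knapsack problem $p$ has items $1,\ldots,n$ with weights $a_i$ and profits $c_i$; its capacity plays no role here. Ties will have probability zero. The algorithm of [1] examines the set $B_p$ of zero-one vectors $x$ such that $x_i\leqslant x_j$ whenever $a_i>a_j$ and $c_i<c_j$.

Call a set of items *increasing* if profit increases with weight on it, and let $\ell_p$ be the largest size of such a set. The elements of $B_p$ are the up-sets of a partial order whose antichains are the increasing sets. Hence $|B_p|$ is the number of increasing sets, and
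$$\ln|B_p|\geqslant \ell_p\ln 2. \tag{1}$$
For independent uniform coefficients, the theorem of [1] says that $E|B_p|$ equals $E_n=\sum_{j=0}^n\binom nj/j!$.

A family of random variables is *$k$-independent* if any $k$ or fewer of them are independent and uniform on $[0,1)$. A random problem is *$k$-independent* if any $k$ of the pairs $(a_i,c_i)$ are independent and uniform on $[0,1)^2$. Since only comparisons matter, other continuous distributions could replace the uniform one. Throughout, $2\leqslant k\leqslant n$, and $\delta,C,C_0,C_1,\ldots$ are positive absolute constants.

THEOREM 1. *There is a $k$-independent sequence $X_1,\ldots,X_n$ which, with probability at least $1-e^{-\sqrt n/120}$, has an increasing subsequence of length at least*
$$\delta\, n^{k/(2k-1)}\Big(1+\frac{\ln n}{k}\Big)^{-3}.$$
*If $k=2$ or $k$ is odd, this length can be replaced by $\delta_k\,n^{k/(2k-1)}$, where $\delta_k>0$ depends only on $k$.*

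To turn a $k$-independent sequence into a problem, choose independent uniform weights, independently of the sequence, and give profit $X_i$ to the item with the $i$th smallest weight. The problem is $k$-independent; indeed, all the weights together with any $k$ profits are independent. Moreover, $\ell_p$ is the length of the longest increasing subsequence of $X$. Thus Theorem 1 applies to problems, and the next theorem applies to sequences.

THEOREM 2. *Every $k$-independent problem satisfies $E\ln|B_p|\leqslant Cn^{k/(2k-1)}$. If $n\to\infty$ and $k/\ln n\to\infty$, then $\ln|B_p|\leqslant(2+o(1))\sqrt n$ with probability tending to $1$.*

Since $n^{k/(2k-1)}=\sqrt n\,\exp(\ln n/(4k-2))$, these theorems and (1) give the following.

COROLLARY. *Let $\Phi(n,k)$ be the supremum of $E\ln|B_p|$, or of $E\ell_p$, over all $k$-independent problems, and let $n\to\infty$.*

(a) *For fixed $k$, $\Phi(n,k)=n^{k/(2k-1)+o(1)}$. If $k=2$ or $k$ is odd, $\Phi(n,k)$ is exactly of order $n^{k/(2k-1)}$.*

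(b) *For $k=k(n)$, we have $\Phi(n,k)=O(\sqrt n)$ if and only if $\liminf k/\ln n>0$.*

The expectation of $|B_p|$ itself is sensitive to rare inputs, and needs far more independence.

THEOREM 3. *Let $k\sim\kappa n/\log_2n$, where $\kappa>0$ is fixed. If $\kappa>1$, then $E|B_p|=E_n+o(1)$ for all $k$-independent problems. If $\kappa<1$, the supremum of $E|B_p|$ over these problems is $2^{(1-\kappa+o(1))n}$.*

**2.** We begin with the two short proofs.

PROOF OF THEOREM 2. Fix $\theta>0$. Give an increasing $k$-set, with lightest item $i$ and heaviest item $j$, the score $\exp(-\theta(a_j-a_i+c_j-c_i))$. Let $Z$ be the sum of all scores. Summing over ordered $k$-tuples and integrating over the successive gaps in each coordinate, we get
$$EZ\leqslant n^k\theta^{-2(k-1)}.$$

Cut an arbitrary increasing set into consecutive blocks of $k$ items and a remainder of fewer than $k$ items. The product of the scores of the blocks is at least $e^{-2\theta}$. The sum of these products over all collections of $q$ distinct blocks is at most $Z^q/q!$, and there are at most $n^k$ remainders. Hence
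$$\ln|B_p|\leqslant 2\theta+Z+k\ln n .$$

If $k>\lceil\ln^2n\rceil+1$, we may replace $k$ by this number, which changes $n^{k/(2k-1)}$ by a bounded factor. So we may assume $k\ln n=O(\ln^3n)$. The choice $\theta=n^{k/(2k-1)}$ gives $EZ\leqslant\theta$ and proves the first assertion. The choice $\theta=n^{k/(2k-2)}$ gives $EZ\leqslant1$, and the second assertion follows from Markov's inequality.

PROOF OF THEOREM 3. The expected number of increasing sets of size at most $k$ is the same for all $k$-independent problems, including the fully independent one. Larger increasing sets exist only if one of size $k$ exists. So their expected number is at most
$$2^n\binom nk\Big/k!\leqslant2^n(e^2n/k^2)^k=2^{(1-\kappa+o(1))n}.$$
This bounds the absolute value of $E|B_p|-E_n$.

For the lower bound, take a prime $q\in[n,2n]$ and a uniformly random polynomial $\varphi$ of degree less than $k$ modulo $q$. Let $r_i\in\{0,\ldots,q-1\}$ be the residue of $i-1+\varphi(i)$. Given $\varphi$, choose the $X_i$ independently and uniformly in the intervals $[r_i/q,(r_i+1)/q)$. This sequence is $k$-independent. With probability $q^{-k}=2^{-(\kappa+o(1))n}$ we have $\varphi=0$, and then $|B_p|=2^n$.

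**3.** To prove Theorem 1 we pass from sequences to arrays. An *array* of width $L$ and height $m$ is a family of random variables $Y_{t,u}\in[0,1)$ indexed by integer sites $(t,u)$, where $0\leqslant t<L$ and $0\leqslant u<m$. It is *good* if almost surely there are at least $L/2$ sites, in distinct columns $t$, along which $u+Y_{t,u}$ increases with $t$.

LEMMA 1. *Suppose there is a good $k$-independent array with $L\geqslant m$ and $Lm\leqslant n$. Then some $k$-independent sequence $X_1,\ldots,X_n$ has an increasing subsequence of length at least $\frac18\sqrt{nL/m}$ with probability at least $1-e^{-\sqrt n/120}$.*

PROOF. Let $N=\lfloor\sqrt{n/(Lm)}\rfloor$ and arrange independent copies of the array in an $N\times N$ square. The resulting array $Y$ is $k$-independent, and the diagonal copies show that it is good. Its width is $L'=NL\geqslant\frac12\sqrt{nL/m}$, its height is $m'=Nm$, and $L'm'\leqslant n$.

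Divide the first $L'm'$ indices into $L'$ consecutive groups of size $m'$. Each of these indices independently picks a uniform row $u\in\{0,\ldots,m'-1\}$. If $i$ is the first index of group $t$ to pick $u$, put $X_i=(u+Y_{t,u})/m'$. Otherwise use a new independent uniform variable in place of $Y_{t,u}$. Let the $X_i$ with $i>L'm'$ be new independent uniform variables too. No entry of $Y$ is used twice, so $X$ is $k$-independent.

Given $Y$, fix at least $L'/2$ sites as in the definition of a good array. They are picked independently, each with probability at least $1-1/e$. By Hoeffding's inequality at least half of them are picked, except with probability at most $e^{-L'/60}$. The picked sites give an increasing subsequence.

The $1\times1$ array gives length $\sqrt n/8$. This proves Theorem 1 whenever $n^{1/(2k-1)}$ is bounded, by an absolute constant for the first assertion or by a function of $k$ for the second.

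EXAMPLE. Let $q$ be prime. A *box of slope $\sigma$* is an array of width $q$ and height $1$ with entries $((s+\sigma t\bmod q)+\omega_t)/q$. Here $s$ is a uniform residue, the $\omega_t$ are uniform on $[0,1)$, and all are independent. Arrange boxes in $q$ columns and $2q$ rows. Give box $(i,j)$ the slope $j-i+\tau \bmod q$, where $\tau$ is one common uniform residue, and let the boxes be independent given $\tau$.

Two entries of one box are independent because its slope is uniform. Two entries of different boxes are independent and uniform given $\tau$. Some full diagonal of boxes has slope $1$, and the entries of such a box form at most two increasing runs. So we have a good $2$-independent array of width $q^2$ and height $2q$. Taking $q$ of order $n^{1/3}$ proves Theorem 1 for $k=2$.

In general we shall place good boxes along a random increasing path, and slightly bias the other boxes so as to hide them. The next section supplies the bias.

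**4.** Let $y$ be uniform on a finite-dimensional unit cube. Every bounded function of $y$ has a Hoeffding decomposition $f=\sum_Sf_S$, in which $f_S$ depends only on the coordinates $y_S$ and has mean zero in each of them. A probability density $f$ defines a $d$-independent family if and only if $f_S=0$ for $1\leqslant|S|\leqslant d$. For $j\geqslant1$ define
$$U_j(f)^2=\sum_{|S|=j}Ef_S^2,\qquad V_j(f)^2=\max_{J\neq\emptyset}\Big\|\sum_{S\supseteq J,\ |S|=j}E(f_S^2\mid y_J)\Big\|_\infty .$$
We use the same notation for any family of functions $w_S(y_S)$. For bounded $\psi$,
$$U_j(\psi)\leqslant\|\psi\|_\infty,\qquad V_j(\psi)\leqslant2^j\|\psi\|_\infty. \tag{2}$$
The first inequality follows from orthogonality. For the second, let $\mathcal E_i$ denote integration over $y_i$. Then $\sum_{S\supseteq J}\psi_S=\prod_{i\in J}(1-\mathcal E_i)\psi$ is bounded by $2^{|J|}\|\psi\|_\infty$, and its terms are orthogonal given $y_J$.

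The following lemma is a converse to (2).

LEMMA 2. *There is $C_0\geqslant1$ with the following property. Let $1\leqslant d\leqslant D$, let $f$ be bounded, and suppose $U_j(f),V_j(f)\leqslant\mu$ for $1\leqslant j\leqslant d$. Then there is a function $\psi$ of mean zero such that $\|\psi\|_\infty\leqslant C_0^D\mu$ and*
$$\psi_S=f_S\quad(1\leqslant|S|\leqslant d),\qquad\psi_S=0\quad(d<|S|\leqslant D).$$

PROOF. Consider the bounded functions $\varphi$ with $\varphi_S=0$ for $|S|>D$. By the Hahn–Banach theorem in $L^1$, it suffices to show that they satisfy
$$\Big|\sum_{1\leqslant|S|\leqslant d}Ef_S\varphi_S\Big|\leqslant C_0^D\mu\|\varphi\|_1. \tag{3}$$
Write $\varphi^{(j)}=\sum_{|S|=j}\varphi_S$. Fix $j\in\{1,\ldots,d\}$ and put
$$G=\Big(\sum_{|S|=j}\varphi_S^2\Big)^{1/2},\qquad \Gamma=\sum_{|S|=j}f_S^2 .$$
We prove three inequalities.

(i) $\|\varphi^{(j)}\|_1\leqslant(4e)^D\|\varphi\|_1$. For $0\leqslant z\leqslant1$, the function $\sum_iz^i\varphi^{(i)}$ is the average of $\varphi$ when each coordinate is resampled with probability $1-z$. Its $L^1$ norm is therefore at most $\|\varphi\|_1$. Recover its coefficients by Lagrange interpolation at $z=0,1/D,\ldots,1$. The coefficients of the $i$th Lagrange polynomial are at most $(2D)^D/(i!(D-i)!)$ in absolute value. These bounds add up to $(4D)^D/D!\leqslant(4e)^D$.

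(ii) $EG\leqslant(2e)^j\|\varphi^{(j)}\|_1$. Let $y'$ be an independent copy of $y$. For a uniform sign vector $\varepsilon$, let $y^\varepsilon$ have coordinate $y_i$ if $\varepsilon_i=1$, and $y_i'$ otherwise. Then $g(\varepsilon)=\varphi^{(j)}(y^\varepsilon)$ is a multilinear polynomial of degree at most $j$. Every such polynomial satisfies $(E_\varepsilon g^2)^{1/2}\leqslant e^jE_\varepsilon|g|$ [13, Theorem 9.22]. For $|S|=j$, the coefficient of $\prod_{i\in S}\varepsilon_i$ in $g$ has average $2^{-j}\varphi_S(y)$ over $y'$. Parseval's identity and Jensen's inequality now give (ii).

(iii) $E(\Gamma G)\leqslant8^j\mu^2EG$. Fix $s>0$. For the $j$-sets $I$, take exponential variables $\xi_I$ of mean $1$, independent of each other and of $y$. Call $I$ *marked* if $\xi_I<s\varphi_I(y)^2$. Let $\mathcal A$ be the event that some set is marked, so that $P(\mathcal A\mid y)=1-e^{-sG^2}$.

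For $J\subseteq S$, $|S|=j$, let $\mathcal A_{J,S}$ be the event that $J$ is an inclusion-minimal member of $\{I\cap S: I\text{ marked}\}$. This event involves only sets $I$ with $I\cap S\subseteq J$, so it does not depend on $y_{S\setminus J}$. For each $S$, the events $\mathcal A_{J,S}$ cover $\mathcal A$. Writing $\mathcal A_J=\bigcup_S\mathcal A_{J,S}$, we obtain
$$E(\Gamma1_{\mathcal A})\leqslant\sum_J\ \sum_{S\supseteq J,\ |S|=j}E\big[E(f_S^2\mid y_J)1_{\mathcal A_{J,S}}\big]\leqslant\mu^2E\sum_J1_{\mathcal A_J}.$$

At most $8^j$ of the events $\mathcal A_J$ can occur together. To see this, fix the marked sets and order them. Choose a uniformly random set $W$ of coordinates, and let $I(W)$ be the first marked set contained in $W$, if there is one. Suppose $\mathcal A_{J,S}$ holds, and take a marked $I$ with $I\cap S=J$. With probability at least $4^{-j}$, the set $W$ contains $I$ and misses $S\setminus J$. In that case $I(W)$ exists and, by minimality, contains $J$. Since $I(W)$ has only $2^j$ subsets, the claim follows.

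Thus $E[\Gamma(1-e^{-sG^2})]\leqslant8^j\mu^2E[1-e^{-sG^2}]$. Integrating against $s^{-3/2}ds$ on $(0,\infty)$ gives (iii).

Finally, by the Cauchy–Schwarz inequality and (i)–(iii),
$$\Big|\sum_{|S|=j}Ef_S\varphi_S\Big|\leqslant E(\Gamma^{1/2}G)\leqslant\big(E(\Gamma G)\,EG\big)^{1/2}\leqslant8^{j/2}(2e)^j(4e)^D\mu\|\varphi\|_1 .$$
Summation over $j$ proves (3).

**5.** To keep $U_j$ and $V_j$ small, we need an increasing path whose future is hard to predict from its past. Let $d,h\geqslant1$ be integers, and put
$$T=2^h,\qquad T'=T+\lfloor T/d\rfloor,\qquad\Lambda=80d^2h^2 .$$

LEMMA 3. *There is a random strictly increasing function $\gamma:\{0,\ldots,T-1\}\to\{0,\ldots,T'-1\}$ such that, for all $t_1<\cdots<t_r$ and all $u_1,\ldots,u_r$,*
$$P[\gamma(t_i)=u_i\text{ for all }i]\leqslant\frac{2d}T\prod_{i=2}^r\frac{4dh}{t_i-t_{i-1}}. \tag{4}$$

PROOF. Take independent variables $\omega$ and $\omega_{l,v}$, uniform on $[0,1)$, and put
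$$\gamma(t)=t+\Big\lfloor\frac{T\omega}{2d}+\frac1{2dh}\sum_{l=0}^{h-1}2^l\big(\lfloor t/2^l\rfloor+\omega_{l,\lfloor t/2^l\rfloor}\big)\Big\rfloor .$$
Each term of the sum is nondecreasing in $t$ and lies in $[0,T)$. Hence $\gamma$ is strictly increasing and has the stated range.

Integration over $\omega$ gives (4) for $r=1$. For $r>1$, choose $l$ with $2^l\leqslant t_r-t_{r-1}<2^{l+1}$. The variable $\omega_{l,\lfloor t_r/2^l\rfloor}$ does not affect $\gamma(t_1),\ldots,\gamma(t_{r-1})$. Given all the other variables, the probability that $\gamma(t_r)=u_r$ is at most $2dh/2^l\leqslant4dh/(t_r-t_{r-1})$. Induction on $r$ completes the proof.

For a cell $b=(t,u)$ of the $T\times T'$ grid, let $\chi_b$ be the indicator of the event $\gamma(t)=u$, and let $\pi_b=E\chi_b$. For a set $H$ of cells define
$$K(H)=E\prod_{b\in H}(\chi_b+2\pi_b).$$

LEMMA 4. *Let $\gamma:\{0,\ldots,T-1\}\to\{0,\ldots,T'-1\}$ be any random function satisfying* (4). *If $H_0$ is a set of $i$ cells and $1\leqslant i\leqslant r$, then*
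$$\sum_{|H|=r}K(H)^2\leqslant\Lambda^r,\qquad\sum_{H\supseteq H_0,\ |H|=r}K(H)^2\leqslant\frac{40d^2}{T^2}\,9^{i-1}\Lambda^{r-i}.$$

PROOF. Put $\pi(A)=E\prod_{b\in A}\chi_b$, $\eta=2d/T$ and $\lambda=4dh^2$. If $A$ has two cells in one column, then $\pi(A)=0$. The probabilities $\pi(A)$ of the sets occupying prescribed columns add up to $1$. Those of the sets that also contain a given cell $b$ add up to at most $\eta$. Bound the other factor of $\pi(A)^2$ by (4) and sum over the gaps between the columns, using $\sum_{v=1}^{T-1}1/v\leqslant h$. For $a\geqslant1$ this gives
$$\sum_{|A|=a}\pi(A)^2\leqslant T\eta\lambda^{a-1}\leqslant\lambda^a,\qquad\sum_{A\ni b,\ |A|=a}\pi(A)^2\leqslant a\eta^2\lambda^{a-1}.$$
In particular $\sum_b\pi_b^2\leqslant\lambda$.

Expanding the product that defines $K$ and applying the Cauchy–Schwarz inequality, we get
$$K(H)^2\leqslant5^{|H|}\sum_{A\subseteq H}\pi(A)^2\prod_{b'\in H\setminus A}\pi_{b'}^2 .$$
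Sum over the $r$-sets $H$ containing $b$, separating the cases $b\in A$ and $b\notin A$:
$$\sum_{H\ni b,\ |H|=r}K(H)^2\leqslant5^r\eta^2\lambda^{r-1}\Big(\frac{r(r+1)}2+r\Big)\leqslant10\eta^2(15\lambda)^{r-1}\leqslant\frac{40d^2}{T^2}\Lambda^{r-1}.$$
This is the second assertion for $i=1$. Summing over the at most $2T^2$ cells $b$ gives the first. For $i>1$, delete from $H$ all cells of $H_0$ but one, and use $\chi_b+2\pi_b\leqslant3$.

**6.** An array of width $L$ has *type* $(d,\alpha,\beta)$, where $\alpha\geqslant1$ and $\beta\geqslant2$, if it is good, is $d$-independent, and has a bounded density $f$ with
$$U_j(f)\leqslant\alpha^{j/2},\qquad V_j(f)\leqslant\beta^j/L\qquad(j\geqslant1).$$

LEMMA 5. *For every sufficiently large $R=2^\rho$, with $\rho$ an integer, there is an array of width $R$, height $1$ and type $(1,160R\rho^2,13R)$.*

PROOF. Take the path of Lemma 3 with $T=R$ and $d=1$, so that $\Lambda=80\rho^2$. Add to all its values one independent uniform residue modulo $2R$, and call the result $\gamma$. It still satisfies (4), and now $\pi_b=1/(2R)$ for every $b$. Given $\gamma$, choose the entries independently and uniformly in the intervals $[\gamma(t)/(2R),(\gamma(t)+1)/(2R))$. Each entry is uniform on $[0,1)$. The entries form at most two increasing runs, so the array is good.

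For a point $y$ of the cube, let $b_t=(t,\lfloor2Ry_t\rfloor)$. The density satisfies
$$|f_S(y)|=\Big|E_\gamma\prod_{t\in S}(2R\chi_{b_t}-1)\Big|\leqslant(2R)^{|S|}K(\{b_t:t\in S\}).$$
Integration over a coordinate is an average over $2R$ cells. So Lemma 4 gives $U_j(f)^2\leqslant(2R\Lambda)^j$ and, once $\Lambda\leqslant2R$,
$$V_j(f)^2\leqslant\max_{1\leqslant i\leqslant j}(2R)^{2j}\,\frac{40}{R^2}\,9^{i-1}\Big(\frac\Lambda{2R}\Big)^{j-i}\leqslant\frac{(13R)^{2j}}{R^2}.$$

LEMMA 6. *Suppose there is an array of width $L$, height $m$ and type $(d,\alpha,\beta)$. Let $d'\in\{2d,2d+1\}$, and let $T=2^h$ satisfy*
$$T\geqslant4d\,C_0^{4d'}\max(\alpha^{d'/2},\beta^{d'}/L). \tag{5}$$
*Then there is a good $d'$-independent array of width $TL$ and height at most $(1+1/d)Tm$. If, in addition,*
$$TL\leqslant\min\big(\alpha^{2d'},(\beta/2)^{4d'}\big),\qquad\Lambda=80d^2h^2\leqslant(\beta^2/\alpha)^d, \tag{6}$$
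*then this array has type $\big(d',\ (6d\Lambda)^{1/d}\alpha,\ (2160d^3)^{1/(2d)}\beta\big)$.*

PROOF. Let $f$ be the given density. By Lemma 2 and (5), there is a function $\psi$ of mean zero such that $\|\psi\|_\infty\leqslant T/(4d)$ and
$$\psi_S=f_S\quad(1\leqslant|S|\leqslant d'),\qquad\psi_S=0\quad(d'<|S|\leqslant4d').$$

Choose $\gamma$ by Lemma 3, and replace each cell $b$ of the $T\times T'$ grid by a box of width $L$ and height $m$. Given $\gamma$, fill the boxes independently. A box on the path receives the density $f$. Any other box receives
$$1-\frac{\pi_b}{1-\pi_b}\psi,$$
which is a density because $\pi_b\leqslant2d/T\leqslant\frac12$. Since $\gamma$ is strictly increasing, the new array is good.

Let $F$ be its density; it is bounded. For a nonempty set $S$ of sites, let $H$ be the set of boxes that meet $S$, and let $S_b$ be the part of $S$ in box $b$. Then
$$F_S=E_\gamma\prod_{b\in H}\Big(\chi_bf_{S_b}-(1-\chi_b)\frac{\pi_b}{1-\pi_b}\psi_{S_b}\Big). \tag{7}$$
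A factor with $|S_b|\leqslant d$ vanishes. If $|S|\leqslant d'$ and there is no such factor, then $S$ lies in one box, and $F_S=\pi_b(f_S-\psi_S)=0$. Hence the array is $d'$-independent.

Now assume (6), and put $w_S=\max(|f_S|,|\psi_S|)$. For $j>4d'$, inequalities (2) and (6) give $U_j(\psi)\leqslant\alpha^{j/2}$ and $V_j(\psi)\leqslant\beta^j/L$. For $j\leqslant4d'$ the same bounds hold by the choice of $\psi$. Therefore
$$U_j(w)^2\leqslant2\alpha^j,\qquad V_j(w)^2\leqslant2\beta^{2j}/L^2,$$
and $w_S=0$ for $1\leqslant|S|\leqslant d$. By (7), $|F_S|\leqslant K(H)\prod_{b\in H}w_{S_b}$.

For $x\geqslant1$, let $N_j(x)$ be the sum of $x^r$ over all compositions $j=j_1+\cdots+j_r$ with every part greater than $d$, and let $N_0(x)=1$. Then
$$N_j(x)\leqslant(3dx)^{j/d}. \tag{8}$$
Indeed, $z=(3dx)^{1/d}$ is at least $1+1/d$, so $x\sum_{i>d}z^{-i}=xz^{-d}/(z-1)\leqslant1$. Now (8) follows by induction from $N_j=x\sum_{d<i\leqslant j}N_{j-i}$.

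Group the $j$-sets $S$ according to $H$ and the sizes $j_b=|S_b|$. The first bound of Lemma 4 gives
$$U_j(F)^2\leqslant N_j(2\Lambda)\,\alpha^j\leqslant\big((6d\Lambda)^{1/d}\alpha\big)^j .$$

To bound $V_j(F)$, fix a nonempty set $J$ of sites. Let $H_0$ be the set of boxes that meet $J$, and let $i=|H_0|$. Fix $H\supseteq H_0$ with $|H|=r$, and sizes $j_b>d$ adding up to $j$. The corresponding sets $S\supseteq J$ contribute to $\sum_SE(F_S^2\mid y_J)$ at most
$$K(H)^2\prod_{b\in H_0}\frac{2\beta^{2j_b}}{L^2}\prod_{b\in H\setminus H_0}2\alpha^{j_b}\leqslant K(H)^2\,\frac{2^r\beta^{2j}}{L^2\Lambda^{r-i}},$$
because $\alpha^{j_b}\leqslant\beta^{2j_b}/\Lambda$ by (6). When we sum over $H$ by the second bound of Lemma 4, the powers of $\Lambda$ cancel. Thus
$$V_j(F)^2\leqslant40d^2N_j(18)\frac{\beta^{2j}}{(TL)^2}\leqslant N_j(720d^2)\frac{\beta^{2j}}{(TL)^2},$$
and (8) completes the proof.

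**7.** It remains to choose the parameters. Define $1=d_0<d_1<\cdots<d_s=k$ by $d_i=\lfloor d_{i+1}/2\rfloor$. Then $2^i\leqslant d_i<2^{i+1}$, so that
$$\sum_i\frac1{d_i}\leqslant2,\qquad\prod_i\Big(1+\frac1{d_i}\Big)<8,\qquad\sum_i\frac{\ln d_i}{d_i}=O(1). \tag{9}$$
We start from Lemma 5 and apply Lemma 6 with $(d,d')=(d_i,d_{i+1})$ for $i=0,\ldots,s-1$.

Consider a step that satisfies (5), (6) and $TL\leqslant R^{2d'}$. It has $h\leqslant6d\rho$, and hence $\Lambda\leqslant2880d^4\rho^2$. So it multiplies $\alpha$ by at most $(17280d^5\rho^2)^{1/d}$, and it multiplies $\beta$ by $(2160d^3)^{1/(2d)}$. By (9) there is an absolute constant $C_1\geqslant160$ such that, after any number of these steps,
$$R\leqslant\alpha\leqslant\alpha_*=C_1R\rho^6,\qquad2R\leqslant\beta\leqslant\beta_*=C_1R. \tag{10}$$

Let $Q$ be the least power of $2$ that is at least $4C_0^8C_1\alpha_*$. Then $8R\leqslant Q\leqslant C_2R\rho^6$. Assume that $R$ exceeds an absolute constant so large that Lemma 5 applies, that $Q\leqslant R^2$ and $\alpha_*\leqslant R^{3/2}$, and that $2880d^4\rho^2\leqslant R^{d/2}$ for all $d\geqslant1$.

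At each step take $T=Q^{d'-d}$, so that the $d$-independent array has width $L=RQ^{d-1}$. We check the hypotheses by induction. Since $d'-d\geqslant d'/2\geqslant d$, (10) gives
$$\max(\alpha^{d'/2},\beta^{d'}/L)\leqslant C_1\alpha_*^{d'-d},\qquad4d\,C_0^{4d'}\leqslant(4C_0^8)^{d'-d}.$$
This proves (5). Also $TL=RQ^{d'-1}\leqslant R^{2d'}$ and $\beta^2/\alpha\geqslant\sqrt R$, which together with (10) prove (6).

The result is a good $k$-independent array of width $L=RQ^{k-1}$ and height $m\leqslant8Q^{k-1}$. Hence
$$L/m\geqslant R/8,\qquad Lm\leqslant Q^{2k-1}.$$
Let $x=n^{1/(2k-1)}$. By the remark after Lemma 1, we may assume that $x$ exceeds any given absolute constant. Take for $R$ the largest power of $2$ not exceeding $x/(C_2\log_2^6x)$. Then $Q\leqslant x$, so $Lm\leqslant n$. Lemma 1 gives an increasing subsequence of length at least
$$\frac18\sqrt{\frac{nR}8}\geqslant\frac{\delta\sqrt{nx}}{(1+\ln x)^3}.$$
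Since $\sqrt{nx}=n^{k/(2k-1)}$ and $\ln x\leqslant(\ln n)/k$, this is the first assertion of Theorem 1.

Finally, let $k=2d+1$ be fixed. We change only the last step. Before it, the width is $L=RQ^{d-1}$, and
$$\alpha_*^{k/2}L\leqslant R^{k-1/2}(C_3\rho^6)^k\leqslant\beta_*^k$$
when $R$ is large in terms of $k$. So (5) holds if $T$ is the least power of $2$ that is at least $4dC_0^{4k}\beta_*^k/L$. Condition (6) is not needed at the last step.

We obtain a good $k$-independent array of width $O_k(R^k)$, whose ratio of width to height is at least $R/8$. It therefore has $O_k(R^{2k-1})$ sites. We may now apply Lemma 1 with $R$ at least a constant multiple of $n^{1/(2k-1)}$, the constant depending only on $k$. This gives length $\delta_kn^{k/(2k-1)}$. Together with the Example, it completes the proof of Theorem 1.
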